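# A Sharp Prophet Inequality for One-Attribute Sequential Assignment Match Processes

Claude

*Autonomous unpublished manuscript*

*Each of $N$ independent random offers must be assigned on arrival to one of $N$ waiting candidates. The reward is $R$ if their attributes match and $r<R$ otherwise. There is no discounting, the offer distribution is known, and candidates may share attributes. We ask how many mismatches are caused by not knowing the offers in advance. For all sufficiently large $N$, an explicit policy makes at most $\frac12(1+1/N)^N<e/2$ times as many mismatches as a prophet, in expectation, whatever the candidates and the distribution. This constant is attained. We also determine the limiting region of possible mismatch rates, and from it the limiting worst-case reward ratio as a function of $r/R$.*

---

In the sequential assignment match process of David and Yechiali (1995), $N$ candidates wait for $M$ offers that arrive one at a time. Every candidate and every offer carries one attribute, and an assignment is a match when the two attributes agree. The motivating example is the allocation of organs to patients. We treat the undiscounted case $M=N$, in which no offer may be rejected.

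Some mismatches occur because too few offers of the right kind ever arrive. Others occur because an unwanted offer was given to a candidate whose match came later. A *prophet*, who sees all the offers beforehand, suffers only the first kind. We determine how large the second kind can be.

The difficulty lies in repeated attributes. David and Yechiali give an unwanted offer to the candidate with the rarest attribute, which is optimal for distinct candidates. With repetitions, we will see that this rule can be worse than the prophet by an unbounded factor. Under a suitable policy, however, the worst case for large $N$ is a list of *distinct* candidates.

Counting mismatches is stochastic online metric matching on the uniform metric. Gupta et al. (2019) obtained the ratio 9 on tree metrics, which include this case. The best earlier upper bound we know of is 5, proved for all metrics by Yang and Yu (2026). Bansal et al. (2026) gave the lower bound $e/2-O(1/N)$ on the uniform metric. We close the gap for this metric and find the exact ratio for all large $N$. For rewards, Chang et al. (2018) proved that one half of the prophet's value can be secured, and that this is best possible when $r=0$. We obtain the limiting constant for every $0<r<R$ from a prophet region in the sense of Hill (1983).

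Section 1 presents the policy and reduces the two main theorems to an inequality for a single attribute. Section 2, the main step, treats a rare attribute by means of the ballot theorem. Section 3 treats the remaining attributes. Section 4 contains further comments and a summary table.

## 1. THE CASE $M=N$ WITH ARBITRARY CANDIDATES

Let $n_i$ candidates have attribute $i$, and let an offer have attribute $i$ with probability $f_i$. Thus $\sum n_i=N$ and $\sum f_i=1$. Denote by $L$ the minimal expected number of mismatches over all policies, and by $L^\circ$ that of the prophet. The corresponding rewards are $V=NR-(R-r)L$ and $V^\circ=NR-(R-r)L^\circ$.

For a given frequency $f$, let $B_t$ be binomial $(t,f)$ and put $H(n,t)=E(n-B_t)^+$. Then $L^\circ=\sum_i H(n_i,N)$, each term being taken at its own frequency.

When $t$ offers remain and $n_i$ candidates with attribute $i$ are still waiting, call $x_i=n_i-tf_i$ the *surplus* of $i$. The surpluses sum to zero.

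**Surplus Policy.** *Assign a match whenever one is available. Otherwise assign the offer to a candidate with attribute $i$ with probability proportional to $x_i^+$.*

This modifies the Fair-Bias rule of Gupta et al. Their rule removes a candidate with attribute $i$ with probability exactly $n_i/t$, and so must sometimes refuse a match.

We compare each attribute with a Markov chain on the states $(n,t)$, $0\le n\le t$. For $n\ge1$ the chain moves to $(n-1,t-1)$ with probability $b=\max(f,n/t)$, and otherwise to $(n,t-1)$. Write $x=n-tf$ and $v=tf(1-f)$. Define $C(0,t)=tf$ and

$$C(n,t)=b\,C(n-1,t-1)+(1-b)\,C(n,t-1).$$

The function $U=x+C$ then satisfies $U(0,t)=0$ and

$$U(n,t)=b-f+b\,U(n-1,t-1)+(1-b)\,U(n,t-1).\tag{1}$$

Induction on $t$ gives $C(n,t)\le C(n-1,t-1)\le C(n-1,t)$. In particular $C\le tf$ and $U\le n$.

**Lemma 1.** *Under the surplus policy, the expected number of mismatched candidates with attribute $i$ is at most $U(n_i,N)$.*

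**Proof.** An offer matches nobody with probability

$$\sum_{n_j=0}f_j=\frac1t\sum_{n_j\ge1}x_j\le\frac1t\sum_j x_j^+.$$

Hence attribute $i$ receives a mismatch with some probability $q\le x_i^+/t=b-f$. By induction on $t$, its expected number of mismatches is at most

$$fU(n-1,t-1)+q\,[1+U(n-1,t-1)]+(1-f-q)\,U(n,t-1).$$

If $n=t$, then $q=b-f$. Otherwise the coefficient of $q$ is $C(n-1,t-1)-C(n,t-1)\ge0$. In both cases (1) completes the step. ∎

Call $(n,t)$ a *surplus state* if $x>0$. At all other states $U$ and $H$ obey the same recursion. Put

$$c_t=\tfrac12(1+1/t)^t,$$

which increases from 1 to $e/2$.

**Lemma 2.**

(i) *At a surplus state with $n=1$, $U=1-f(t+1)/2\le c_tH$.*

(ii) *If $n=t$, then $U=H$.*

(iii) *At every state, $C\le x^-+1+\sqrt v$.*

**Proof.** (i) The formula follows from (1) by induction. As a function of $f$, it is the tangent at $f=1/(t+1)$ to the convex function $c_t(1-f)^t=c_tH$.

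(ii) Here $C=0$ and $H=x$.

(iii) Continue the chain through $n\le0$ with $b=f$. Then $C$ is the expected value of $x^-$ at time 0. A step from $x>0$ ends above $-1$, and any other step changes $x$ with mean zero and variance $f(1-f)$. The expectation of $[(x+1)^-]^2$ therefore grows by at most $v$ in all. Apply the Cauchy–Schwarz inequality. ∎

The next proposition says that repeated attributes are strictly easier than single ones. It is proved in Sections 2 and 3.

**Proposition 1.** *There are absolute constants $1\le c^*<e/2$ and $t_0\ge3$ such that, for every $f$, $U\le c^*H$ at every surplus state with $n\ge2$ and $t\ge t_0$.*

**Theorem 1.** (Prophet inequality). *For all candidates and all frequencies:*

(a) *$L\le eL^\circ$ for every $N$;*

(b) *$L\le c_NL^\circ$ for every $N\ge N_0$, where $N_0$ is an absolute constant.*

*The surplus policy meets both bounds. For every $N$, $L=c_NL^\circ$ when the candidates are distinct and each has frequency $1/(N+1)$.*

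**Proof.** In the last case, an offer matches one of $t$ waiting candidates with probability $t/(N+1)$, whatever was done before. Thus $L=N/2$, while $L^\circ=N(N/(N+1))^N$.

(a) Let $u=H(n,t-1)-H(n-1,t-1)=P(B_{t-1}<n)$. If $U\le eH$ at time $t-1$, then (1) gives

$$U(n,t)\le eH(n,t)+(b-f)(1-eu).$$

It suffices to show that $u\ge1/e$ when $f<n/t$. For $n=t$ we have $u=1$. For $n<t$, $u$ is the probability that a beta $(n,t-n)$ variable exceeds $f$. This variable has mean $n/t$, and a variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala 2007).

(b) Fix $\varepsilon>0$ such that $c_N\ge c^*+\varepsilon$ for all large $N$, and let $N\ge t_0$. Start the chain of one attribute at $(n,N)$ and stop it at the first surplus state, or when $n=0$. Until then both $U$ and $H$ are martingales.

By Lemma 2 and Proposition 1, the stopping state $(n',t)$ satisfies $U\le c_NH$ unless $2\le n'<t<t_0$. Such a state is entered from a nonsurplus state, so $tf<n'\le(t+1)f$. Hence

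$$2/t_0\le f\le1-1/t_0.\tag{2}$$

Thus $U(n,N)\le c_NH(n,N)$ for every attribute outside the range (2). Fewer than $t_0$ attributes lie inside it.

Suppose that (2) holds. A surplus state with $t\ge t_0$ then has $n'\ge2$. If the chain is still running at time $t_0$, then $n-t_0\le B_{N-t_0}<n$. With probability at least $t_0^{-t_0}$, no further offer has this attribute. Therefore, with $K=t_0^{t_0+1}$,

$$U(n,N)\le c^*H(n,N)+K\,P(n-t_0\le B_N<n).$$

If $x>0$, the last term can be omitted. If $-N^{2/3}\le x\le0$, the ratios of consecutive binomial probabilities within any fixed distance of $n$ tend to 1, uniformly under (2). Since $H=\sum_{j\ge1}jP(B_N=n-j)$, the last term is then at most $\varepsilon H$ for large $N$.

Call an attribute *exceptional* if it satisfies (2) and $x<-N^{2/3}$. We have shown that, for large $N$,

$$U(n,N)\le c_NH(n,N)+K\cdot\mathbf 1\{\text{exceptional}\}.\tag{3}$$

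If no attribute is exceptional, sum (3) and use Lemma 1.

Otherwise $\sum x_i^+>N^{2/3}$, and the attributes with $x>0$ make up the excess. For such an attribute with $n\ge2$, we have $c_NH-U\ge\varepsilon H\ge\varepsilon x$. For $n=1$, the second derivative of $c_N(1-f)^N$ is at least $N^2/e$ on $[0,1/N]$. The tangency in Lemma 2 then gives

$$c_NH-U\ge\frac1{2e}\Big(x-\frac1{N+1}\Big)^2\ge\frac{x}{e\sqrt N}-\frac1N,$$

where we used $a^2\ge2a/\sqrt N-1/N$. At most $N$ attributes have $x>0$. For large $N$ their total slack is therefore at least $N^{1/6}/e-1>t_0K$. ∎

Define the concave function

$$G(h)=\begin{cases}eh/2,&0\le h\le1/e,\\[2pt] 1+\tfrac12\ln h,&1/e\le h\le1.\end{cases}$$

**Theorem 2.** (Prophet region). *Uniformly over candidates and frequencies,*

$$L^\circ/N\le L/N\le G(L^\circ/N)+O(1/N),$$

*and the surplus policy meets the upper bound. Every point $(h,\ell)$ with $0\le h\le1$ and $h\le\ell\le G(h)$ is a limit of pairs $(L^\circ/N,L/N)$ as $N\to\infty$.*

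**Proof.** Let $N$ be large and consider an attribute with $n\ge1$. We claim that

$$U\le nG(H/n)+K\cdot\mathbf 1\{\text{exceptional}\}.$$

For $H/n\le1/e$ this follows from (3), and for $f=0$ it is trivial. Otherwise choose $f'>f$ at which $H/n=1/e$. The pair $(n,f')$ is not exceptional, because exceptional pairs have $H/n\le P(B_N<n)\to0$. So (3) gives $n-U\ge n/2$ at $f'$.

By (1), $(n-U)/f$ is the expected number of steps that the chain takes to reach $n=0$. This is nonincreasing in $f$. Hence $n-U\ge nf/(2f')$ at $f$.

Also, $H$ is log-concave in $f$. It is linear if $n=N$, and otherwise it is $N$ times the twice-iterated tail integral of the beta $(n,N-n)$ density. As $H=n$ at frequency 0, we get $\ln(H/n)\ge-f/f'$. This proves the claim. Lemma 1 and Jensen's inequality now give the upper bound.

For the converse we extend the example of Chang et al. Fix $\gamma,\lambda\in[0,1]$ and ignore rounding. Take $\gamma N$ distinct candidates, each of frequency $\lambda/N$. Let the other candidates share one attribute of frequency $1-\gamma$, and put the remaining probability on an attribute that no candidate has. Then $L^\circ/N\to\gamma e^{-\lambda}$. By Lemmas 1 and 2, $L\le\gamma(1-\lambda/2)N+O(\sqrt N)$.

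Under any policy, let $m_t$ be the number of the distinct candidates waiting when $t$ offers remain, and put $A=\max_t(m_t-\gamma t)\ge0$. These candidates obtain at most $\lambda\gamma(N+1)/2+\lambda EA$ matches in expectation. At the time $t$ that attains $A$, only $(1-\gamma)t-A$ of the other candidates remain. The number of earlier offers with their attribute is $(1-\gamma)(N-t)$, up to an error whose maximum over $t$ has mean $O(\sqrt N)$. They therefore obtain at most $(1-\gamma)N-EA+O(\sqrt N)$ matches in expectation.

Since $\lambda\le1$, it follows that $L/N\to\gamma(1-\lambda/2)$. The points $\gamma(e^{-\lambda},1-\lambda/2)$ fill the stated region. ∎

## 2. THE CASE OF A RARE ATTRIBUTE

Let $n$ be fixed, $t\to\infty$ and $tf\to s$. On the time scale $tf$, the time of the next decrease of $n$ converges in law to one with hazard rate $\max(1,n/s)$. By induction on $n$, $C(n,t)\to F_n(s)$, where

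$$F_0(s)=s,\qquad F_n(0)=0,\qquad F_n'=\max(1,n/s)\,(F_{n-1}-F_n).$$

In this section $c=e/2$ and $x=n-s$. Put $p_j(s)=e^{-s}s^j/j!$, with $p_{-1}=0$, and

$$u_n=\sum_{j<n}p_j,\qquad\Delta_n=1-cu_n.$$

The limit of $H$ is $xu_n+sp_{n-1}$, so the limit of $cH-x$ is

$$\Lambda_n=cs\,p_{n-1}-x\Delta_n.$$

It satisfies

$$\Lambda_0=s,\qquad\Lambda_n'=\Delta_n=\Lambda_{n-1}-\Lambda_n\quad(n\ge1).\tag{4}$$

**Proposition 2.** *If $n\ge2$ and $0\le s\le n$, then $F_n(s)<\Lambda_n(s)$.*

We follow the chain only until its surplus becomes negative, and then charge it $\Lambda$. Let

$$T_ng(s)=ns^{-n}\int_0^s w^{n-1}g(w)\,dw.$$

Define $Y_n=\Lambda_n$ on $[n,\infty)$ and $Y_n=T_nY_{n-1}$ on $(0,n)$. The function $Y_n$ is linear near 0 and smooth between integers. It is continuous except for a jump

$$J_n=\Lambda_n(n)-Y_n(n-)$$

at $n$. Since $Y_1(s)=s/2$ on $(0,1)$, we have $J_1=c/e-1/2=0$. This is where the constant $e/2$ comes from.

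### 2.1. Zero Initial Surplus

**Lemma 3.** *$J_k>0$ for every $k\ge2$.*

**Proof.** We derive a recursion for $J_k$ with nonnegative terms. Define

$$\mathcal A_ng=g'+(x/s)g,\qquad\mathcal Z_ng=(s\mathcal A_ng)'=sg''+(x+1)g'-g.$$

If $s^{n-1}g$ vanishes at 0, then

$$\mathcal A_nT_ng=(n/s)g-T_ng=T_n\mathcal A_{n-1}g.\tag{5}$$

The operator $T_n$ is an average of dilations, so it commutes with $g\mapsto(sg)'$. Hence, in the sense of distributions,

$$\mathcal Z_nY_n=T_n\mathcal Z_{n-1}Y_{n-1}\quad\text{on }(0,n).\tag{6}$$

We compute $\mathcal Z_jY_j$ to the right of $j$, at $j$, and just to the left of $j$.

For $s=j+y$ with $y>0$, (4) gives $\mathcal Z_jY_j=(1-2y)\Delta_j$.

At $s=j\ge1$, $Y_j$ jumps by $J_j$. Its derivative is $\Lambda_{j-1}(j)-Y_j(j-)=\Delta_j(j)+J_j$ on the left and $\Delta_j(j)$ on the right. The singular part of $\mathcal Z_jY_j$ at $j$ therefore maps a smooth function $W$ to $-jJ_j\,[W'(j)+W(j)]$.

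On $(j-1,j)$ we have $s\mathcal A_jY_j=j\Lambda_{j-1}-sY_j$. Differentiating and using (4),

$$\mathcal Z_jY_j(j-)=j[\Delta_{j-1}(j)-\Delta_j(j)]-\Lambda_j(j)-(j-1)J_j=-(j-1)J_j.$$

Now fix $k\ge2$. For $0\le j<k$ define the polynomial

$$W_j(s)=\binom{k-1}{j}\frac{s^j(k-s)^{k-j-2}(j+1-s)}{k^{k-1}}.$$

Then $T_kg(k)=\int_0^kW_{k-1}g$. Moreover

$$\int_0^jW_j\,T_jg=\int_0^jW_{j-1}\,g,$$

because the derivative of $(k-s)^{k-j-1}(j-s)$ is $-(k-j)(k-s)^{k-j-2}(j+1-s)$. Logarithmic differentiation gives $W_j'(j)+W_j(j)=2W_j(j)/(k-j)$ for $j\ge1$.

Apply (6) at $s=k-$. For $j=k-1,\dots,1$ in turn, split the integral of $W_j\,\mathcal Z_jY_j$ over $(0,j+1)$ into its parts on $(j,j+1)$, at $j$, and on $(0,j)$. Apply (6) again to the last part. The result is

$$(k-1)J_k=\sum_{j=1}^{k-1}\frac{2j}{k-j}W_j(j)J_j-\int_0^1(1-2y)\sum_{j=0}^{k-1}W_j(j+y)\Delta_j(j+y)\,dy.\tag{7}$$

It remains to show that the integral is negative.

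Place $k-1$ independent uniform points in $(0,k)$, and let $\xi(s)$ count those below $s$. As $s$ decreases from $k$ to 0, the process $\xi(s)-s$ goes from $-1$ to 0 and has no upward jumps. For $0<y<1$, let $\tau_y$ be the value of $s$ at which it first reaches $-y$.

We use the ballot theorem (Takács 1967). If $m$ independent uniform points lie in $(0,a)$, with $a>m$, then with probability $1-m/a$ every interval $(0,w]$ contains fewer than $w$ of them. Applied to the points above $j+y$, it gives

$$P\{\xi(\tau_y)=j\}=P\{\xi(j+y)=j\}\,\frac{1-y}{k-j-y}=W_j(j+y).$$

The inner sum in (7) is thus $1-c\psi(y)$, where $\psi(y)=E\,u_{\xi(\tau_y)}(\tau_y)$.

As $s$ decreases, $u_n(s)$ grows at rate $p_{n-1}(s)$. The count falls from $n$ to $n-1$ at rate $n/s$, and this lowers $u$ by $p_{n-1}(s)$. So $u_{\xi(s)}(s)$ has drift $(1-n/s)\,p_{n-1}(s)$. Before $\tau_y$ we have $n<s$, so the drift is nonnegative, and it is positive if $n\ge1$.

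The process reaches $-y$ later when $y$ is smaller. By optional stopping, $\psi$ is strictly decreasing. The integral in (7) therefore equals $-c\int_0^1(1-2y)\psi(y)\,dy<0$. Since $J_1=0$, induction on $k$ completes the proof. ∎

### 2.2. Positive Initial Surplus

We need one elementary fact. The numbers $w_j=\sum_{i\le j}p_i(j)$ decrease from $w_1=2/e$, since

$$w_j-w_{j+1}=\int_j^{j+1}p_j(s)\,ds-p_j(j+1)>0.\tag{8}$$

**Lemma 4.** *$Y_n<\Lambda_n$ on $(0,n)$ for every $n\ge1$.*

**Proof.** Put $D_n=\Lambda_n-Y_n$ and $d_n=\Delta_n(n)$. We prove by induction that

$$D_n>0\quad\text{and}\quad\mathcal A_nY_n\ge d_n\qquad\text{on }(0,n).$$

For $n=1$, $D_1=(e^x-1-x)/2$ and $\mathcal A_1Y_1=1-s/2\ge1/2=d_1$.

Let $n\ge2$ and put $a(s)=\Delta_n+cx\,p_{n-1}$. By (4) and (5), on $(0,n)$,

$$(s^nD_n)'=s^{n-1}(nD_{n-1}-x\Delta_n),\tag{9}$$

$$\mathcal A_nY_n=a+\frac{x(1-x)}s\Delta_n+D_n-\frac nsD_{n-1}.\tag{10}$$

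We have $a'=cx(x-1)p_{n-1}/s$. So $a$ rises to its maximum $a(n-1)=d_{n-1}$ and then falls to $a(n)=d_n$. Also, $\Delta_n$ is increasing, and $\Delta_n(n-1)=1-cw_{n-1}\ge0$ by (8).

Suppose that $n-1\le s<n$. Here $D_{n-1}=0$, so by (9) $s^nD_n$ decreases to $n^nJ_n$, which is positive by Lemma 3. Thus $D_n>0$, and (10) gives $\mathcal A_nY_n\ge a\ge d_n$.

Suppose that $s<n-1$. Since $Y_{n-1}$ has no jump in $(0,n-1)$, (5) gives

$$\mathcal A_nY_n=T_n\mathcal A_{n-1}Y_{n-1}\ge d_{n-1}\ge\max(a,d_n).$$

If $\Delta_n(s)\ge0$, then (10) and $x>1$ give $D_n\ge(n/s)D_{n-1}>0$. If $\Delta_n(s)<0$, the right-hand side of (9) is positive on $(0,s)$, and again $D_n(s)>0$. ∎

**Proof of Proposition 2.** We show by induction that $F_n\le Y_n$. On $(0,n)$ we have $F_n=T_nF_{n-1}\le Y_n$, and so $F_n(n)\le\Lambda_n(n)-J_n$. On $(n,\infty)$,

$$[e^s(\Lambda_n-F_n)]'=e^s(\Lambda_{n-1}-F_{n-1})\ge0,$$

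which completes the induction. For $n\ge2$, the strict inequality follows from Lemma 4 on $(0,n)$ and from Lemma 3 at $s=n$. At $s=0$ it reads $0<(c-1)n$. ∎

## 3. THE CASE OF A FREQUENT ATTRIBUTE

### 3.1. Frequency Close to One

Let $m=t-n$ be fixed, $t\to\infty$ and $t(1-f)\to s$, so that now $x=s-m$. At each step $m$ decreases with probability $\min(1-f,m/t)$. As in Section 2, $C\to\bar F_m(s)$, where

$$\bar F_0=0,\qquad\bar F_m(0)=m,\qquad\bar F_m'=\min(1,m/s)\,(\bar F_{m-1}-\bar F_m).$$

The limit of $H$ is $x(1-u_m)+mp_m$. In this subsection take $c=4/3$ and $\Delta=1-c(1-u_m)$. The limit of $cH-x$ is

$$\bar\Lambda_m=cm\,p_m-x\Delta.$$

For $m\ge1$ it satisfies $\bar\Lambda_m(0)=m$ and $\bar\Lambda_m'=-\Delta=\bar\Lambda_{m-1}-\bar\Lambda_m$.

**Proposition 3.** *$\bar F_m\le\bar\Lambda_m$ for all $m\ge0$ and $s\ge0$.*

**Proof.** Put

$$S_m(s)=\frac{u_{m+1}(s)}{p_m(s)}=\sum_{i=0}^m\frac{m!}{(m-i)!}\,s^{-i},$$

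so that $sS_m'=m(S_{m-1}-S_m)$. Let

$$\beta_m=\frac{\bar\Lambda_m(m)}{S_m(m)}=\frac{c\,m\,p_m(m)^2}{w_m},\qquad\beta_0=0.$$

The remainder in Stirling's formula is decreasing, so $m\,p_m(m)^2$ increases from $e^{-2}$ at $m=1$. By (8), $\beta_m$ is increasing.

We first show that $\beta_mS_m\le\bar\Lambda_m$ for $s\ge m\ge1$. By Ramanujan's inequality (see Choi 1994), $u_m(m)+\theta p_m(m)=1/2$ for some $1/3\le\theta\le1/2$. Hence $1-u_m(m)\ge1/4+w_m/2$, and

$$\frac{\beta_m+1-\Delta(m)}c\ge\frac{e^{-2}}{w_m}+\frac14+\frac{w_m}2\ge\frac14+\frac{\sqrt2}e>\frac34.$$

Thus $\beta_m\ge\Delta(m)$. Since $p_{m-1}$ decreases on $[m,\infty)$, we also have $\Delta(m)-\Delta(s)\ge cx\,p_{m-1}(s)$. Therefore

$$[p_m(\bar\Lambda_m-\beta_mS_m)]'=p_m\Big[\beta_m-\Delta+\frac{x^2}s\Delta-cx\,p_{m-1}\Big]\ge0\tag{11}$$

as long as $\Delta\ge0$. Once $\Delta<0$, $\bar\Lambda_m$ increases and $S_m$ decreases. This proves the inequality.

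Now we show by induction that $\bar F_m\le\bar\Lambda_m$ on $[0,m]$ and $\bar F_m\le\beta_mS_m$ on $[m,\infty)$. For $m=0$ we have $\bar F_0=0\le\bar\Lambda_0$. For $m\ge1$, the function $e^s(\bar\Lambda_m-\bar F_m)$ starts at 0 and is nondecreasing on $[0,m]$. On $[m,\infty)$, the function $s^m(\beta_mS_m-\bar F_m)$ starts nonnegative and has derivative $ms^{m-1}(\beta_mS_{m-1}-\bar F_{m-1})\ge0$. ∎

### 3.2. Large Variance

**Proposition 4.** *As $v\to\infty$, uniformly over surplus states,*

$$U\le\Big(\frac{2\pi}{\pi+2}+o(1)\Big)H.$$

**Proof.** Now take $c=2\pi/(\pi+2)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\eta(z)=\phi(z)+z\Phi(z)$ and

$$g(z)=\begin{cases}c\,\eta(z)-z,&z\le0,\\[2pt] (c/\pi)\,(1-\Phi(z))/\phi(z),&z\ge0.\end{cases}$$

The two pieces agree at 0, and so do their slopes, because $1-c/2=c/\pi$. Both satisfy $g''=g+|z|g'$. Furthermore $g\ge z^-$, $g''$ is Lipschitz, and $(1+z^2)g''$ and $g-zg'$ are bounded.

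The function $\Gamma(x,v)=\sqrt v\,g(x/\sqrt v)$ therefore satisfies

$$\Gamma_v=\tfrac12\Gamma_{xx}-(x^+/v)\,\Gamma_x.\tag{12}$$

For $v\ge2$, within one step of the chain, $\Gamma_v$ and $\Gamma_{xx}$ vary by $O(1/v)$ and $x\Gamma_{xx}=O(1)$.

In one step $v$ falls by $v/t$. The change in $x$ has mean $-x^+/t$ and second moment $v/t+O(x^+/t)$. By Taylor's formula and (12), the expected change in $\Gamma$ is $O(1/t)$, with an absolute constant.

Run the chain until $v<2$ or $n=0$. The errors sum to $O(\ln v)$. At the stopping state $C\le\Gamma+3$, by Lemma 2(iii) or, if $n=0$, because $C=x^-$. Since $C$ is a martingale, $C\le\Gamma+O(\ln v)$ at the initial state.

Next, $g\le c\eta-z$ for $z\ge0$, by the argument used for (11). Indeed, with $\Delta=1-c\Phi$,

$$[\phi\,(c\eta-z-g)]'=\phi\,[\Delta(0)-\Delta+z^2\Delta-cz\phi]\ge0$$

as long as $\Delta\ge0$. Afterwards $c\eta-z$ increases and $g$ decreases.

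Thus $U\le c\sqrt v\,\eta(z)+O(\ln v)$ at a surplus state, where $z=x/\sqrt v$. By the central limit theorem in $L^1$, $H=\sqrt v\,[\eta(z)+o(1)]$ uniformly in $z$. Finally, $\eta(z)\ge\eta(0)>0$. ∎

### 3.3. Proof of Proposition 1

If the proposition fails, there is a sequence of frequencies and surplus states with $n\ge2$, $t\to\infty$ and $\liminf U/H\ge e/2$. Along a subsequence, one of four cases holds.

1. $v\to\infty$. Then $\limsup U/H\le2\pi/(\pi+2)<e/2$ by Proposition 4.
2. $v$ is bounded and $x\to\infty$. Then $\limsup U/H\le1$, by Lemma 2(iii) and $H\ge x$.
3. $n$ is constant and $tf\to s\le n$. Then $\lim U/H<e/2$ by Proposition 2.
4. $m=t-n$ is constant and $t(1-f)\to s$, with $m\le s<\infty$. If $m=0$, then $U=H$. Otherwise $H$ has a positive limit, and $\lim U/H\le4/3<e/2$ by Proposition 3.

Each case is a contradiction. ∎

## 4. FURTHER COMMENTS

### 4.1. Rewards

**Corollary.** *Let $0<r<R$. As $N\to\infty$, the infimum of $V/V^\circ$ over candidates and frequencies converges to the unique root $\kappa\in(1/2,1)$ of*

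$$2R(1-\kappa)=(R-r)(1-\ln2\kappa).$$

*The supremum of $(V^\circ-V)/N$ converges to $(R-r)(1-\ln2)/2$.*

**Proof.** The left-hand side minus the right-hand side is decreasing on $[1/2,1]$ and changes sign there. For $1/2\le\kappa\le1$, the tangent to $G$ at $h=1/(2\kappa)$ gives

$$G(h)\le\kappa h+\tfrac12(1-\ln2\kappa).$$

At the root this reads $R-(R-r)G(h)\ge\kappa\,[R-(R-r)h]$. At $\kappa=1$ it bounds $G(h)-h$. Both statements now follow from Theorem 2. ∎

For $r/R=0.1$, $0.25$ and $0.5$, the root is about $0.70$, $0.80$ and $0.90$. As $r\downarrow0$ it tends to the constant $1/2$ of Chang et al.

### 4.2. The Intuitive Policy

David and Yechiali (Section 2.1) state that their rarest-first "intuitive" policy is optimal for $M=N$ and arbitrary candidates. The recursion in their proof presumes distinct candidates, and that restriction is needed.

**Example.** Take $k$ attributes whose frequencies $f_1<\dots<f_k$ tend to $1/k$ as $N\to\infty$, and fix $0<\delta<1/k$. Let $n_1/N\to1/k-\delta$, $n_k/N\to1/k+\delta$, and $n_j/N\to1/k$ for the other $j$. Then $L^\circ=\delta N+o(N)$.

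Fix $j<k$. The intuitive policy gives every offer with an attribute in $\{1,\dots,j\}$ to a candidate of that group, as long as one is waiting. By the law of large numbers, the group is exhausted with at least $\delta kN/j-o(N)$ offers still to come. Every later offer with attribute $j$ is a mismatch. The expected number of mismatches is therefore at least

$$\delta N\Big(1+\frac12+\dots+\frac1{k-1}\Big)-o(N).$$

The ratio to $L^\circ$ exceeds $e/2$ already for $k=3$, and it is unbounded in $k$.

### 4.3. Small $N$

Proposition 1 was proved by compactness, so we have no numerical value for $N_0$. We conjecture that Theorem 1(b) holds for every $N$. Below $N_0$ we have proved only that the worst ratio lies between $c_N$ and $e$. Table I summarizes the results.

**Table I.** Worst Cases Over Candidates and Frequencies ($M=N$, No Discounting)

| Quantity | Range | Worst Case |
|---|---|---|
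| $L/L^\circ$ | Any $N$ | Between $\frac12(1+1/N)^N$ and $e$ |
| $L/L^\circ$ | $N\ge N_0$ | $\frac12(1+1/N)^N$ |
| $L/N$, given $L^\circ/N\to h$ | $N\to\infty$ | $G(h)$ |
| $V/V^\circ$, for $0<r<R$ | $N\to\infty$ | $\kappa$ |
| $(V^\circ-V)/N$ | $N\to\infty$ | $(R-r)(1-\ln2)/2$ |

## REFERENCES

BANSAL, N., S. GOLLAPUDI, P. JABBARZADE, D. PANIGRAHI, M. PUROHIT AND M. ROGHANI. 2026. A Constant-Competitive Algorithm for Stochastic Online Metric Matching. arXiv:2612.12210.

CHANG, M., D. S. HOCHBAUM, Q. SPAEN AND M. VELEDNITSKY. 2018. DISPATCH: An Optimally-Competitive Algorithm for Maximum Online Perfect Bipartite Matching With i.i.d. Arrivals. arXiv:1805.02014.

CHOI, K. P. 1994. On the Medians of Gamma Distributions and an Equation of Ramanujan. *Proc. Amer. Math. Soc.* **121**, 245–251.

DAVID, I., AND U. YECHIALI. 1995. One-Attribute Sequential Assignment Match Processes in Discrete Time. *Opns. Res.* **43**, 879–884.

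GUPTA, A., G. GURUGANESH, B. PENG AND D. WAJC. 2019. Stochastic Online Metric Matching. *Proc. ICALP*, 67:1–67:14.

HILL, T. P. 1983. Prophet Inequalities and Order Selection in Optimal Stopping Problems. *Proc. Amer. Math. Soc.* **88**, 131–137.

LOVÁSZ, L., AND S. VEMPALA. 2007. The Geometry of Logconcave Functions and Sampling Algorithms. *Random Structures and Algorithms* **30**, 307–358.

TAKÁCS, L. 1967. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, New York.

YANG, M., AND S. H. YU. 2026. A Sharp Finite-Sample Matching Inequality With Applications to Stochastic Online Metric Matching. arXiv:2612.45832.
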